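\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\cV}{\mathcal V}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Oracle-Free Factorization Bandits for Online Influence Maximization:\\
Near-Optimal Unscaled Regret in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online influence maximization on $n$ nodes when each activation probability is the inner product of an influence factor and a susceptibility factor of dimension $d$. For this model, Wu et al.\ (KDD 2019) state a worst-case regret bound of $\tilde O(dn^{5/2}\sqrt T)$, measured relative to the approximation ratio of an offline oracle. With the standard efficient oracles, this concedes a $1/e$ fraction of the optimal spread in every round. We show that \emph{factorization makes the oracle unnecessary}. When the probability matrix has unknown nonnegative factors of fixed dimension, our algorithm has regret $\tilde O(n^{3/2}\sqrt T+n^4)$ against the best seed set itself, for every seed budget, and runs in time $\exp(\log^{O(d)}(nT))$. The leading regret term is worst-case optimal up to logarithms. Time $\exp(\log^{\Omega(d)}(nT))$ is necessary unless 3-SAT with $N$ clauses can be solved in randomized time $\exp(N^{1-\Omega(1)})$. Our main tool is a moment-matching theorem for cascades, which holds even at a phase transition.
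\end{abstract}

\noindent\textbf{Keywords:} Online influence maximization; Factorization bandit; Moment matching; Regret analysis

\section{Introduction}

A marketer who can give a product to only $K$ users of a social network wants to pick those who will start the largest cascade of adoptions \cite{kkt}. The strength of each connection is usually unknown. In online influence maximization it is learned over repeated campaigns, by watching which connections transmit influence. Wu et al.\ \cite{wu} proposed to describe each user by two latent vectors, one for influencing and one for being influenced. Their main theorem gives the resulting algorithm, IMFB, a worst-case bound of $\tilde O(dn^{5/2}\sqrt T)$, which they compare with earlier bounds on fully connected networks.

That theorem concerns \emph{scaled} regret. IMFB passes its estimates to an offline oracle, and the reward it collects is divided by the oracle's approximation ratio before being compared with the optimum. Efficient general-purpose oracles stop at ratio $1-1/e$ \cite{kkt,feige}, so the theorem allows the actual loss to grow linearly in $T$. Exhaustive search removes the scaling but examines $\binom nK$ seed sets. To our knowledge, no way around this choice was known for factorized networks, even when the factors are given.

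We use the factors to simplify the optimization. For fixed $d$ and nonnegative factors, we prove that polylogarithmically many moments of the seeds' factors determine the spread to inverse-polynomial accuracy. We then build a learner that exploits this without knowing the factors. The solution has three advantages. First, it competes with the true optimum, calls no oracle, and runs in quasi-polynomial time for every $K$. Second, its leading regret term is $\tilde O(n^{3/2}\sqrt T)$, a factor $dn$ below the scaled bound of \cite{wu}, and unlimited computation cannot improve this term in the worst case. Third, it needs no incoherence, spectral gap, lower bound on the probabilities, or subcriticality. We also show that the form of its running time is necessary under a hardness assumption for 3-SAT.

\section{Related Work}

Most regret analyses under edge-level feedback treat the problem as a combinatorial bandit with triggered arms \cite{cwyw}. On a complete graph, CUCB has scaled regret $\tilde O(n^3\sqrt T)$ \cite{wangchen}. With known $d$-dimensional edge features, the bound $\tilde O(dn^3\sqrt T)$ of Wen et al.\ \cite{wen} improves to $\tilde O(dn^2\sqrt T)$ by the results of Liu et al.\ \cite{liu23}. Variance-aware intervals give further savings \cite{liu22}. The recent reduction of Hu and Ghuge \cite{hu}, applied with edges as items, gives $\tilde O(n^2\sqrt T)$ without features. All these bounds inherit the ratio of an offline oracle, and online greedy methods \cite{sg} also compete with $1-1/e$. Olkhovskaya et al.\ \cite{onl} treat block models and rank-one models, for one seed and a quantile benchmark.

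Offline, Chen et al.\ \cite{amph} use constant rank to obtain ratio $(1-1/e-\epsilon)^3$ for a two-sided seeding problem. Schoenebeck and Tao \cite{st} solve a directed variant of the hierarchical blockmodel by dynamic programming. We know of no earlier approximation scheme for cascades with general nonnegative factors.

Several of our ideas are borrowed. Grouping parameters and matching their moments by dynamic programming comes from covers for sums of independent random variables \cite{dp,dks,ddkt}. A cascade is not such a sum, since its nodes interact, so the moment-matching theorem needs a different proof. Ours uses reverse exploration \cite{borgs} and Bernstein's argument for separately analytic functions (see \cite{jp}). We also use one-step bias correction \cite{vdv}, the balance between regret and coverage of Agarwal et al.\ \cite{monster}, and the idea of guessing a small part of a low-rank factorization (cf.\ \cite{rsw}).

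\section{Method}

We set up the problem, describe our learner, and then contrast it with IMFB. All proofs are in the supplement.

\subsection{Problem Setup}

\subsubsection{Influence maximization}
Let $\cV$ be a set of $n\ge2$ nodes. Each ordered pair $e=(u,v)$ of distinct nodes is an edge, with giving node $u$ and receiving node $v$. In the independent cascade model, edges are \emph{live} independently with probabilities $P=(p_{uv})$. A missing connection has probability zero. A node is \emph{active} if a path of live edges leads to it from the seed set $S$. Let $\pi_w(S)$ be the probability that $w$ is active. The spread $f_P(S)=\sum_w\pi_w(S)$ is monotone and submodular in $S$ \cite{kkt}, and multilinear in $P$. We write $\partial_e$ for the derivative in $p_e$. Seed sets have size $K$, where $1\le K\le n$. Put $\OPT=\max_S f_P(S)$ and $\Delta(S)=\OPT-f_P(S)$.

\begin{definition}[Factorized network]\label{def:fac}
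$P$ is $d$-factorized if there are $\theta_u,\beta_u\in[0,1]^d$ such that $p_{uv}=\theta_u^\top\beta_v\le1$ for all $u,v\in\cV$. The diagonal entries do not affect the cascade.
\end{definition}

This is the fully connected model of \cite{wu} with nonnegative factors. It contains directed Chung--Lu graphs, and stochastic block models with degree correction or mixed membership. If the nodes form $b$ communities and some pairs of communities are unconnected, dimension $bd$ suffices. Every network is $n$-factorized, so we assume $d\le n$.

\subsubsection{Online influence maximization with bandit feedback}
The learner knows $n,K,d$ and the horizon $T\ge2$. In round $t$ it chooses $S_t$, fresh edge states are drawn, and it sees the state of every edge whose giving node is active. Its \emph{unscaled regret} is
\[
R(T)=\E\sum_{t=1}^T\Delta(S_t).
\]
Let $L=\lceil\log(nT)\rceil$ and $\eps=(nT)^{-5}$. The \emph{grid} is $[0,1]\cap\eps\mathbb Z$. Constants in $O(\cdot)$ are absolute unless subscripted.

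\subsection{An Oracle-Free Factorization Bandit Solution}

We first compress the family of seed sets. Let $\hat P$ be a $k$-factorized network with known grid factors $z_u=(\hat\theta_u,\hat\beta_u)$. Write $\hat\pi_w(S)$ for the probability that $w$ is active under $\hat P$. Put $\rho=10^{-7k}$ and $\eta=\eps/(4n^2)$.

\begin{definition}[Cluster]
Two nodes are in the same cluster if, in each of the $2k$ coordinates, their factors are both zero or lie in the same interval $((1+\rho)^{-i-1},(1+\rho)^{-i}]$, $i\in\mathbb Z$. If $\bar z$ is the coordinatewise minimum over a cluster, we write its members as $z_u=\bar z\odot(1+\xi_u)$ with $\xi_u\in[0,\rho]^{2k}$. Here $\odot$ is the coordinatewise product, and $\xi_u$ vanishes where $\bar z$ does.
\end{definition}

\begin{definition}[Signature]
The signature of $S\subseteq\cV$ records, for every cluster $C$, the size $|S\cap C|$, the set $S\cap C$ itself if its size is at most $56L$, and the integers
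\[
\sum_{u\in S\cap C}\big\lfloor (n/\eta)(\xi_u/\rho)^\mu\big\rfloor
\quad\text{for all multi-indices with }|\mu|\le\lceil\log_2(n/\eta)\rceil .
\]
A \emph{class} is the family of all seed sets with a given signature.
\end{definition}

Let $x\in\{0,1\}^{\cV}$ denote the indicator vector of $S$.

\begin{lemma}[Moment matching for cascades]\label{lem:sig}
There are at most $\exp(O_k(L^{4k+1}))$ classes. In time of this order one can list them and maximize any affine function of $x$ over any class, with any coordinates of $x$ prescribed. If $S$ and $S'$ are in the same class, then
\begin{enumerate}
\item[(a)] $|f_{\hat P}(S)-f_{\hat P}(S')|\le\eps$;
\item[(b)] $|\hat\pi_w(S)-\hat\pi_w(S')|\le\eps$ whenever $S,S'$ agree on $w$;
\item[(c)] $|\partial_{uv}f_{\hat P}(S)-\partial_{uv}f_{\hat P}(S')|\le\eps$ whenever $S,S'$ agree on $u$ and $v$.
\end{enumerate}
\end{lemma}

For known factors this is already an approximation scheme: round the factors down to the grid, simulate one member of each class, and return the best. A learner must first obtain factors from data. It need not recover the true ones.

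\begin{lemma}[Fitting the factors]\label{lem:fit}
There is an absolute constant $C_0$ with the following property. Let $P$ be $d$-factorized, let $C_0L\le N_u\le T$, and put $r_u=2\sqrt{L/N_u}$. Given $Q$ with $|\sqrt{Q_{uv}}-\sqrt{p_{uv}}|\le r_u$ for $u\ne v$, one can find in time $\exp(O_d(L^{d+2}))$ grid factors of a $(d+1)$-factorized $\hat P$ such that
\begin{equation}\label{eq:fit}
r_u^2\le\hat p_{uv}\le1\ \text{ for all }u,v,\qquad
|\sqrt{\hat p_{uv}}-\sqrt{Q_{uv}}|\le C_0r_u\ \text{ for }u\ne v .
\end{equation}
\end{lemma}

Suppose we have $2N_u$ observations of the outgoing edges of each node $u$. Average the first halves to get a matrix $Q$, and the second halves to get $Q'$. Fit $\hat P$ to $Q$ and form its classes. For each class, estimate the following by simulating $\hat P$, accurately enough that all errors are at most $\eps$ with probability $1-1/(nT)$.
\begin{itemize}
\item $\tilde f$ is the value of $f_{\hat P}$ at one member.
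\item $b_w\in[0,1]$ is the value of $\hat\pi_w$ at a member with $x_w=0$, or $0$ if there is none.
\item For $i\in\{0,1\}$, $a^i_{uv}$ is the value of $\partial_{uv}f_{\hat P}$ at a member with $x_u=i$ and $x_v=0$. If only one of these patterns occurs, both numbers receive the same estimate. If neither occurs, both are $0$.
\end{itemize}
The derivative vanishes when $v$ is a seed. So, by Lemma~\ref{lem:sig}, throughout the class,
\begin{equation}\label{eq:grad}
\partial_{uv}f_{\hat P}(S)=a^0_{uv}(1-x_v)+(a^1_{uv}-a^0_{uv})x_u-(a^1_{uv}-a^0_{uv})x_ux_v\pm2\eps .
\end{equation}
We correct $f_{\hat P}$ to first order using $Q'$, and drop the quadratic term of \eqref{eq:grad}:
\begin{align}
\Phi(S)&=\tilde f+\sum_{u\ne v}(Q'_{uv}-\hat p_{uv})\big[a^0_{uv}(1-x_v)+(a^1_{uv}-a^0_{uv})x_u\big],\label{eq:phi}\\
\tilde\pi_w(S)&=x_w+(1-x_w)b_w .\label{eq:pi}
\end{align}
Both functions are affine on each class. Any linear combination of them can therefore be maximized \emph{exactly} over all seed sets.

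For sufficiently large absolute constants $C_1,C_2$, set
\[
\kappa=4(C_0+4)^4L,\qquad M=\lceil C_1\kappa n^2L\rceil,\qquad c=C_2\big(\sqrt{nTL}+n^3L^2\big).
\]
We measure the uncertainty of a seed set by $\Psi(S)=\sum_u\pi_u(S)/N_u$.

\begin{lemma}[Confidence bound of spread estimation]\label{lem:conf}
Fix $N_u\in[M/9,T]$ and $\delta\ge cnL/T$, and form $Q,Q'$ from independent observations. Suppose that
\begin{equation}\label{eq:cover}
c\,\Psi(S)\le72\,(\Delta(S)+\delta)\quad\text{for all }S .
\end{equation}
Then with probability $1-O(1/(nT))$ the fit succeeds and, for all $S$ and $w$,
\begin{gather}
|\Phi(S)-f_P(S)|\le(\Delta(S)+\delta)/4,\label{eq:acc}\\
\tilde\pi_w(S)\le2\pi_w(S)+17\kappa n\Psi(S),\qquad
\pi_w(S)\le2\tilde\pi_w(S)+17\kappa n\Psi(S).\label{eq:piacc}
\end{gather}
\end{lemma}

Algorithm~\ref{alg} maintains \eqref{eq:cover} while halving $\delta$. We call it Influence Maximization with Moment Matching (IM3).

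\begin{algorithm}[ht]
\caption{Influence Maximization with Moment Matching (IM3)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $\cV,K,d,T$
\For{phases $\ell=0,1,2,\ldots$, stopping after $T$ rounds}
\State Set $m_u\gets M$ for all $u$
\If{$\ell\ge1$}
\For{$t=1,\ldots,2^\ell$}
\State Play a set $S_t$ maximizing $\Phi(S)+c\sum_u\tilde\pi_u(S)/m_u$\label{line:play}
\State Set $m_u\gets m_u+\tilde\pi_u(S_t)$ for all $u$
\EndFor
\EndIf
\State For each node $u$, play a fixed seed set containing $u$ for $M$ rounds\label{line:force}
\State Set $N_u\gets\lfloor m_u/8\rfloor$, and keep the first $2N_u$ observations of $u$ from this phase
\State Rebuild $\Phi,\tilde\pi$ by \eqref{eq:phi}--\eqref{eq:pi}; if samples are lacking or the fit fails, play arbitrarily from now on
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with Existing Solutions}

\subsubsection{Factors for optimization versus factors for estimation}
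IMFB uses the factors to share observations among edges, and then hands the problem to a general-purpose oracle. IM3 uses the fitted factors to organize the search over seed sets, while its statistical accuracy comes from the correction in \eqref{eq:phi}. It needs neither identifiable factors nor the convergence of alternating least squares, on which the analysis in \cite{wu} relies.

\subsubsection{Factorizing the matrix versus factorizing selected edges}
Wu et al.\ also allow signed factors, and an arbitrary graph whose existing edges alone are factorized. The second freedom rules out a result like ours. With all factors equal to $1$, it includes maximum coverage. By \cite{feige}, unscaled regret $\mathrm{poly}(n)\sqrt T$ in quasi-polynomial time would then place NP in randomized quasi-polynomial time. Our regret bound still applies to such networks, and to signed factors, by taking $d=n$. The running time is quasi-polynomial when Definition~\ref{def:fac} holds with fixed $d$.

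\section{Regret Analysis}

\begin{theorem}\label{thm:main}
On every $d$-factorized network, for all $K$ and $T$, IM3 satisfies
\[
R(T)=O\big(n^{3/2}\sqrt T\,\log^{5/2}(nT)+n^4\log^4(nT)\big),
\]
with a constant independent of $d$ and $K$. It uses no offline oracle, and its total running time is $\exp\big(O_d(\log^{4d+5}(nT))\big)$.
\end{theorem}

\noindent\textbf{Proof sketch of Theorem~\ref{thm:main}.}
Suppose \eqref{eq:cover} holds after one phase, so that $\Phi$ is accurate. The bonuses of the sets played in the next phase sum to $O(cnL)$. Comparing those sets with an optimal set bounds the regret of the phase. Comparing them with an arbitrary $S$ restores \eqref{eq:cover} with half the value of $\delta$. There are $O(L)$ phases.

\begin{theorem}\label{thm:lower}
(a) For $K=1$ and $T\ge n\ge8$, every learner has $R(T)=\Omega(n^{3/2}\sqrt T)$ on some $2$-factorized network.

(b) Fix an integer $r\ge2$ and reals $s\ge1$, $b>0$. Suppose a learner has $R(T)\le\mathrm{poly}(n)\,T^{1-b}$ and running time $\exp(O(\log^s(nT)))$ on all $(3r+1)$-factorized networks and all budgets. Then 3-SAT with $N$ clauses can be solved in randomized time $\exp(O(N^{s/r}\log^sN))$. The constants here may depend on the fixed parameters and the learner.
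\end{theorem}

\noindent\textbf{Analysis of Theorems~\ref{thm:main} and~\ref{thm:lower}.}
For an $(\alpha,\gamma)$-oracle, the quantity bounded in \cite{wu} is
\[
R^{\alpha\gamma}(T)=\E\sum_t\Big(\OPT-\frac{f_P(S_t)}{\alpha\gamma}\Big)\le R(T).
\]
Thus Theorem~\ref{thm:main} bounds it at every scale. Since $R(T)\le nT$ and $\min\{nT,n^4\}\le n^{5/2}\sqrt T$, our guarantee is never worse than the worst-case bound of \cite{wu}, up to logarithms. (Their degree-dependent bound can be smaller on sparse graphs.) For $T\ge n^5$ ours is $\tilde O(n^{3/2}\sqrt T)$, matching part (a). By part (b), the exponent of the logarithm in the running time cannot be below $\lfloor(d-1)/3\rfloor$ for $d\ge7$, unless 3-SAT has randomized algorithms with time $\exp(N^{1-\Omega(1)})$. In particular, polynomial time is then impossible.

\section{Conclusions \& Future Work}

Nonnegative factors of fixed dimension allow a learner to compete with the optimal seed set in quasi-polynomial time, at a near-optimal worst-case rate. The result is theoretical: the constants are large and we report no experiments. We have not determined the best dependence on $K$ or the best additive term. Whether signed factors of fixed dimension permit the same running time also remains open.

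\section{Supplement}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\delta_\ell=2cnL/2^\ell$, and let $\Psi_\ell$ be defined by the numbers $N_u$ of phase $\ell$. In a completed phase, $M/9\le m_u/9\le N_u\le T$ and $\delta_\ell\ge cnL/T$.

Given the history before a phase, all its seed sets and all its $N_u$ are fixed. Whether $u$ is active does not depend on its outgoing edges. We may therefore draw in advance, for each node, an independent sequence of outgoing edge states, and reveal the next entry whenever the node is active. Define $Q,Q'$ from the first $2N_u$ entries. Lemma~\ref{lem:conf} applies to these matrices, and they are the algorithm's matrices provided enough entries are revealed.

We show by induction that, outside an event of probability $O(1/(nT))$ per phase, enough entries are revealed and both the hypothesis and the conclusion of Lemma~\ref{lem:conf} hold for $(\Psi_\ell,\delta_\ell)$. In phase $0$, line~\ref{line:force} supplies the samples, and $c\Psi_0\le9cn/M\le\delta_0$.

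Consider phase $\ell\ge1$. Put $\tau=2^\ell\le2T$ and $\bar\Delta=\tau^{-1}\sum_{t\le\tau}\Delta(S_t)$. Let $m_{t,u}$ be the counter used to choose $S_t$, and $m_u$ its final value. Since $y\le2\log(1+y)$ on $[0,1]$,
\[
\sum_{t\le\tau}\sum_u\frac{\tilde\pi_u(S_t)}{m_{t,u}}\le2\sum_u\log\frac{m_u}{M}\le2nL .
\]
Average the optimality condition of line~\ref{line:play} over $t$, and use $m_{t,u}\le m_u$. For every $S$,
\[
\Phi(S)+c\sum_u\frac{\tilde\pi_u(S)}{m_u}\le\frac1\tau\sum_t\Phi(S_t)+\frac{\delta_{\ell-1}}2 .
\]
Applying \eqref{eq:acc} on both sides gives
\begin{equation}\label{eq:key}
c\sum_u\frac{\tilde\pi_u(S)}{m_u}+\frac34\bar\Delta\le\frac54\Delta(S)+\delta_{\ell-1}.
\end{equation}
Taking $S$ optimal shows that $\tau\bar\Delta\le\frac{16}3cnL$. By \eqref{eq:cover}, it follows that $\sum_t\Psi_{\ell-1}(S_t)=O(nL)$. Then \eqref{eq:piacc} yields
\[
\sum_t\pi_u(S_t)\ge(m_u-M)/2-O(\kappa n^2L).
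\]
By the Chernoff bound, with probability $1-1/(nT)$ every $u$ is active in at least $\frac12\sum_t\pi_u(S_t)-O(L)$ of these rounds. Line~\ref{line:force} adds $M$ observations. For large $C_1$ the total is at least $m_u/4\ge2N_u$.

Next, \eqref{eq:piacc}, \eqref{eq:key} and $M\ge612\kappa n^2$ give
\begin{align*}
c\Psi_\ell(S)&\le18c\sum_u\frac{\tilde\pi_u(S)}{m_u}+\frac{153\kappa n^2}{M}\,c\Psi_{\ell-1}(S)\\
&\le18\big(\tfrac54\Delta(S)+2\delta_\ell\big)+18\big(\Delta(S)+2\delta_\ell\big)
\le72(\Delta(S)+\delta_\ell).
\end{align*}
Lemma~\ref{lem:conf} completes the induction.

Each phase costs $O(cnL+n^2M)$. This includes a truncated last phase, because gaps are nonnegative. There are $O(L)$ phases, and the failure events contribute $O(L)$ in expectation. Substituting $c$ and $M$ proves the regret bound. The running time follows from Lemma~\ref{lem:sig} with $k=d+1$ and from Lemma~\ref{lem:fit}. By Hoeffding's inequality, the number of simulations per estimate is $\mathrm{poly}(n,T)$ times the logarithm of the number of estimates.\qed

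\subsection{Proof of Lemma~\ref{lem:sig}}

Nonzero grid values are at least $\eps$, so there are $O_k(L^{2k})$ clusters. Each contributes $O_k(L^{2k})$ integers of $O(L)$ bits, and at most $56L$ node names. This bounds the number of signatures. For $u\notin S$, the signature of $S\cup\{u\}$ is determined by $u$ and the signature of $S$. Scanning the nodes in order therefore defines a layered graph on signatures, whose paths correspond to subsets of $\cV$. Listing the classes is a reachability computation in this graph, and maximizing an affine function is a longest-path computation. Prescribing a coordinate deletes arcs.

To prove (a)--(c), we use auxiliary networks of $n$ nodes. Each node has factors, a flag saying whether it is a seed, and a weight in $[0,1]$. An \emph{ordinary} node has the factors of some node of $\cV$, with repetitions allowed. There are also $j$ \emph{free} nodes, with a common flag and weight. Their factors are $\bar z\odot(1+\xi_i)$, where $\bar z=(\bar\theta,\bar\beta)$ is the minimum of one cluster and the $\xi_i$ are variables. Edge probabilities are inner products, except that one edge between ordinary nodes may be forced live or dead. The expected weight of the active nodes is a polynomial $F(\xi_1,\ldots,\xi_j)$, symmetric in the free nodes.

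\begin{lemma}\label{lem:coef}
Let $A=1000^k$. The coefficient of $\xi_1^{\mu_1}\cdots\xi_j^{\mu_j}$ in $F$ has absolute value at most $n\prod_{i\le j}(A\,48^{|\mu_i|})$.
\end{lemma}

\begin{proof}
Use the $2kj$ scalar variables $\zeta=1+\xi$. Let $\mathbb D=\{\zeta\in\mathbb C:|\zeta-\frac34|\le\frac12\}$.

\emph{Step 1: $|F|\le n5^j$ when the influence variables lie in $\mathbb D$ and the susceptibility variables lie in $[\frac12,1]$.}
Edges leaving ordinary nodes then have probabilities in $[0,1]$. By convexity of $\mathbb D$, an edge from a free node $i$ to $v$ has $p_{iv}\in a_v\mathbb D$, where $a_v\in[0,1]$ is the inner product of $\bar\theta$ with the susceptibility factor of $v$. Hence $|1-p_{iv}|\le1-a_v/4$ and $|p_{iv}|\le5a_v/4$. For any set of receiving nodes, multiplication and telescoping give
\begin{equation}\label{eq:complex}
\Big|\prod_v(1-p_{iv})\Big|\le\prod_v\Big(1-\frac{a_v}4\Big),\qquad
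\Big|1-\prod_v(1-p_{iv})\Big|\le5\Big(1-\prod_v\Big(1-\frac{a_v}4\Big)\Big).
\end{equation}

Fix a node $w$ and condition on the edges leaving ordinary nodes. Grow a set $U$ of nodes known to reach $w$, starting from $\{w\}$. Add any ordinary node that has a live edge into $U$. While some free node $i\notin U$ has unexamined edges into $U$, ask whether at least one of them is live, and add $i$ if so. At the end, $w$ is active exactly when $U$ contains a seed.

Along a branch of this decision tree, the examined edge sets are disjoint and at most $j$ answers are positive. As a polynomial, the conditional probability that $w$ is active is thus a sum over certain leaves of products of the expressions bounded in \eqref{eq:complex}. Each product has modulus at most $5^j$ times the probability of its leaf under the real edge probabilities $a_v/4$. These probabilities sum to at most $1$. Averaging and summing over $w$ proves Step 1.

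The same bound holds with the two kinds of variables exchanged. Condition on the edges entering ordinary nodes, grow the active set forward from the seeds, and ask whether an inactive free node has a live unexamined edge from that set.

\emph{Step 2: all variables complex.}
Substitute $\zeta=\frac34+\frac18(y+y^{-1})$ in every variable, so that $F$ becomes a Laurent polynomial $\sum_\nu F_\nu y^\nu$. The circle $|y|=1$ maps to $[\frac12,1]$, and the circles $|y|=3^{\pm1}$ map into $\mathbb D$. Split $\nu$ into its influence part $\nu'$ and susceptibility part $\nu''$. Cauchy's estimate and the two forms of Step 1 give
\[
|F_\nu|\le n5^j\min\{3^{-\|\nu'\|_1},3^{-\|\nu''\|_1}\}\le n5^j3^{-\|\nu\|_1/2}.
\]
If $1\le|y|\le\frac32$ in every coordinate, it follows that
\[
|F|\le n5^j\Big(\sum_{i\in\mathbb Z}(\sqrt3/2)^{|i|}\Big)^{2kj}\le n(5\cdot14^{2k})^j\le nA^j .
\]
This annulus maps onto the ellipse $|\zeta-\frac12|+|\zeta-1|\le\frac{13}{24}$, which contains the disc $|\zeta-1|\le\frac1{48}$. Cauchy's estimate on the product of these discs proves the lemma.
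\end{proof}

\begin{lemma}\label{lem:swap}
Consider an auxiliary network with $q$ free nodes. Let $\xi_i,\xi'_i\in[0,\rho]^{2k}$ satisfy $|\sum_{i\le q}(\xi_i^\mu-(\xi'_i)^\mu)|\le\eta(2\rho)^{|\mu|}$ for every $\mu$. Then $|F(\xi)-F(\xi')|\le n\eta$.
\end{lemma}

\begin{proof}
The degree of $F$ in each $\xi_i$ is at most $2n$. Introduce commuting indeterminates $X_\mu$ for $|\mu|\le2n$. Give $X_\mu$ the weight $A\,48^{|\mu|}$, and give a monomial the product of its weights. The weighted $\ell_1$ norm $\|\cdot\|$ on polynomials is submultiplicative.

Let $\Lambda$ be the linear functional that sends $X_{\mu_1}\cdots X_{\mu_q}$ to the coefficient of $\xi_1^{\mu_1}\cdots\xi_q^{\mu_q}$ in $F$. It is well defined by symmetry. Put $E_i=\sum_{\mu\ne0}\xi_i^\mu X_\mu$, and define $E'_i$ likewise. Then $F(\xi)=\Lambda(\prod_i(X_0+E_i))$. Apply Lemma~\ref{lem:coef} with the first $a$ nodes free and the others fixed at $\xi'_i$. For every homogeneous $Y$ of degree $a$, this gives
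\begin{equation}\label{eq:freeze}
\Big|\Lambda\Big(Y\prod_{i>a}(X_0+E'_i)\Big)\Big|\le n\|Y\| .
\end{equation}
Here the fixed nodes must be ordinary. Accordingly, we require in this lemma that each $\xi'_i$ is the offset of a member of the cluster, as it is in our application.

The choice of $\rho$ ensures that $A\sum_{\mu\ne0}(96\rho)^{|\mu|}\le A((1-96\rho)^{-2k}-1)\le\frac14$. Therefore $\|E'_i\|\le\frac14$. Expanding the powers and using the hypothesis, we also find that $s_j=\sum_i(E_i^j-(E'_i)^j)$ has $\|s_j\|\le\eta4^{-j}$. As formal power series in $t$,
\[
\frac{\prod_i(1+tE_i)}{\prod_i(1+tE'_i)}=\exp\Big(\sum_{j\ge1}\frac{(-1)^{j-1}s_jt^j}{j}\Big)=:1+\sum_{j\ge1}H_jt^j .
\]
Each $H_j$ is homogeneous of degree $j$, and
\begin{equation}\label{eq:H}
\sum_{j\ge1}\|H_j\|(4/3)^j\le\exp\Big(\eta\sum_{j\ge1}3^{-j}\Big)-1\le\eta .
\end{equation}
Let $\mathsf e_i$ denote the elementary symmetric polynomials. Clearing the denominator and comparing coefficients of $t$ gives
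\[
\prod_i(X_0+E_i)-\prod_i(X_0+E'_i)=\sum_{j=1}^qH_jB_j,\qquad
B_j=\sum_{i=0}^{q-j}\mathsf e_i(E'_1,\ldots,E'_q)X_0^{q-j-i}.
\]
Now $X_0^jB_j$ collects the terms of $\prod_i(X_0+E'_i)$ that choose $X_0$ at least $j$ times. Sorting them by the position $a$ of the $j$th such choice shows that
\[
B_j=\sum_{a=j}^q\mathsf e_{a-j}(E'_1,\ldots,E'_{a-1})\prod_{i>a}(X_0+E'_i).
\]
By \eqref{eq:freeze} and \eqref{eq:H},
\[
|F(\xi)-F(\xi')|\le n\sum_{j\ge1}\|H_j\|\sum_{a\ge j}\binom{a-1}{a-j}4^{-(a-j)}
=n\sum_{j\ge1}\|H_j\|(4/3)^j\le n\eta .\qedhere
\]
\end{proof}

Now let $S,S'$ have the same signature and agree on a set $J$. In each cluster $C$, the sets $(C\cap S)\setminus J$ and $(C\cap S')\setminus J$ have equal size. Their $\mu$th moments differ by at most $\eta\rho^{|\mu|}$ if $\mu$ is recorded in the signature. Otherwise they differ by at most $n\rho^{|\mu|}\le\eta(2\rho)^{|\mu|}$. The same holds for their complements in $C\setminus J$.

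Replace these lists one at a time by copies of their counterparts, leaving $J$ untouched. After at most $2n$ replacements, the network seeded by $S$ has become a relabeled copy of the network seeded by $S'$. If the weights are constant outside $J$, Lemma~\ref{lem:swap} bounds the total change by $2n^2\eta=\eps/2$. For (a), take $J=\emptyset$ and unit weights. For (b), take $J=\{w\}$ and give weight only to $w$. For (c), take $J=\{u,v\}$ and unit weights, and subtract the two results with $(u,v)$ forced live and forced dead.\qed

\subsection{Proof of Lemma~\ref{lem:fit}}

Round the true factors down to the grid, and in this proof let $\theta,\beta,p$ denote the rounded values. Each probability changes by at most $2d\eps\le r_u^2$, so $|\sqrt{Q_{uv}}-\sqrt{p_{uv}}|\le2r_u$.

Group the nodes by the dyadic ranges of $r_u$ and of each coordinate of $\theta_u$, treating zero separately. There are $O(L)^{d+1}$ groups. In a group, the symmetric convex hull of the vectors $\theta_u$ is the unit ball of a norm on their span. Choose a maximal $\frac12$-separated set of these vectors, and call the corresponding nodes \emph{anchors}. By volume there are at most $5^d$ per group. For any $y$, maximality gives $\max_u|\theta_u^\top y|\le\max_a|\theta_a^\top y|+\frac12\max_u|\theta_u^\top y|$, so
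\begin{equation}\label{eq:anchor}
\max_u|\theta_u^\top y|\le2\max_a|\theta_a^\top y| ,
\end{equation}
where $u$ ranges over the group and $a$ over its anchors.

The procedure enumerates all choices of at most $5^dO(L)^{d+1}$ anchors, together with both their grid factors. There are $\exp(O_d(L^{d+2}))$ guesses. For each guess it performs two searches over the grid.
\begin{enumerate}
\item For each non-anchor $v$, find $\beta'_v$ with $|\sqrt{\theta_a^\top\beta'_v}-\sqrt{Q_{av}}|\le2r_a$ for all anchors $a$. An anchor $v$ takes its guessed factor as $\beta'_v$. Put $\hat\beta_v=(\beta'_v,1)$.
\item For each $u$, find $\hat\theta_u$ such that row $u$ satisfies \eqref{eq:fit}.
\end{enumerate}
Any successful guess gives a valid output. We show that the correct guess succeeds.

The true $\beta_v$ is feasible in the first search. Whichever solution is found,
\[
|\theta_a^\top(\beta'_v-\beta_v)|\le8r_a\sqrt{p_{av}}+16r_a^2 .
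\]
If $u$ is in the group of $a$, then $r_a\le2r_u$ and $p_{av}\le2p_{uv}$. Hence \eqref{eq:anchor} gives, for all $u,v$,
\[
|\theta_u^\top\beta'_v-p_{uv}|\le128\,(r_u\sqrt{p_{uv}}+r_u^2).
\]
For large $C_0$ we have $258r_u\le1$. Let $\hat\theta_u$ be $((1-258r_u)\theta_u,\,2r_u^2)$ rounded down to the grid. Then
\[
r_u^2\le\hat p_{uv}\le(1-258r_u)(1+256r_u)+2r_u^2\le1,\qquad
|\hat p_{uv}-p_{uv}|=O(r_u\sqrt{p_{uv}}+r_u^2).
\]
Dividing the last bound by $\sqrt{\hat p_{uv}}+\sqrt{p_{uv}}\ge r_u+\sqrt{p_{uv}}$ shows that $|\sqrt{\hat p_{uv}}-\sqrt{p_{uv}}|=O(r_u)$. So the second search succeeds for large $C_0$.\qed

\subsection{Proof of Lemma~\ref{lem:conf}}

We first bound the effect of perturbing the probabilities. Throughout, $e=(u,v)$ and $e'=(u',v')$.

\begin{lemma}\label{lem:pert}
Suppose $N_u\ge64\kappa n^2$, $\hat p_e>0$ and $(p_e-\hat p_e)^2\le\kappa\hat p_e/N_u$ for all $e$. Then for every $S$ and $w$,
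\begin{gather*}
\sum_u\hat\pi_u(S)/N_u\le2\Psi(S),\qquad
\big(\sqrt{\pi_w(S)}-\sqrt{\hat\pi_w(S)}\big)^2\le8\kappa n\Psi(S),\\
\Big|f_P(S)-f_{\hat P}(S)-\sum_e(p_e-\hat p_e)\,\partial_ef_{\hat P}(S)\Big|\le4\kappa n^3\Psi(S).
\end{gather*}
\end{lemma}

\begin{proof}
Fix $S$. For $0\le s<1$, use the edge probabilities $q_e=\hat p_e+s(p_e-\hat p_e)>0$, and write $\pi_w,\Psi_s,f_s$ for the resulting quantities. Since $q_e\ge(1-s)\hat p_e$,
\begin{equation}\label{eq:path}
(p_e-\hat p_e)^2\le\frac{\kappa q_e}{(1-s)N_u}.
\end{equation}
An edge is \emph{pivotal} for $w$ if flipping it changes whether $w$ is active. This has probability $\partial_e\pi_w$. All live pivotal edges lie on one simple path from $S$ to $w$. So there are at most $n$ of them, and at most one leaves any node. Consequently
\begin{equation}\label{eq:piv}
\sum_vq_{uv}\partial_{uv}\pi_w\le\min\{\pi_u,\pi_w\}.
\end{equation}

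Let $\omega_e$ be the state of $e$ and $Z_e=\mathbf 1\{u\text{ active}\}(\omega_e-q_e)$. These variables are orthogonal. To see this, fix all edges except $e\ne e'$. If neither $u$ nor $u'$ is active when both edges are dead, then $Z_eZ_{e'}=0$ identically. Otherwise one of them, say $u$, is always active, and averaging over $\omega_{e'}$ gives zero. Moreover, $\E Z_e^2=\pi_uq_e(1-q_e)$ and $\E[Z_e\mathbf 1\{w\text{ active}\}]=q_e(1-q_e)\partial_e\pi_w$. By Bessel's inequality,
\begin{equation}\label{eq:bessel}
\sum_eq_e(1-q_e)(\partial_e\pi_w)^2/\pi_u\le\pi_w .
\end{equation}

Use \eqref{eq:path} and $\sqrt q\le\sqrt{q(1-q)}+q$. Cauchy--Schwarz, with \eqref{eq:bessel} for the first term and \eqref{eq:piv} for the second, gives
\[
\Big|\frac{d\pi_w}{ds}\Big|\le2\sqrt{\frac{\kappa n\Psi_s\pi_w}{1-s}} .
\]
Since $\sum_w\sqrt{\pi_w}/N_w\le\sqrt{\Psi_s/(64\kappa n)}$, we obtain $|\frac d{ds}\log\Psi_s|\le\frac14(1-s)^{-1/2}$. Integration gives $\Psi_s\le2\Psi(S)$, which includes the first claim. Then $|\frac d{ds}\sqrt{\pi_w}|\le\sqrt{2\kappa n\Psi(S)/(1-s)}$, and integration gives the second.

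For the third claim, note that the mixed difference of $\mathbf 1\{w\text{ active}\}$ in $e,e'$ lies in $\{-1,0,1\}$. If it is nonzero and $e'$ is live, then $u$ is active, and $e'$ is pivotal for at least one of the two states of $e$. Hence $\sum_{e'\ne e}q_{e'}|\partial_e\partial_{e'}\pi_w|\le2n\pi_u$. By \eqref{eq:path} and the arithmetic--geometric mean inequality,
\[
|p_e-\hat p_e|\,|p_{e'}-\hat p_{e'}|\le\frac{\kappa}{2(1-s)}\Big(\frac{q_{e'}}{N_u}+\frac{q_e}{N_{u'}}\Big).
\]
Summing over $w$ and $e\ne e'$ yields $|\frac{d^2}{ds^2}f_s|\le2\kappa n^3\Psi_s/(1-s)$. The Taylor remainder $\int_0^1(1-s)\frac{d^2}{ds^2}f_s\,ds$ is therefore at most $4\kappa n^3\Psi(S)$ in absolute value.
\end{proof}

We now prove Lemma~\ref{lem:conf}. The relative entropy between Bernoulli laws with means $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$. By the Chernoff bound, with probability $1-4n^2e^{-4L}$, both $\sqrt{Q_e}$ and $\sqrt{Q'_e}$ are within $r_u$ of $\sqrt{p_e}$ for all $e$. Then the fit succeeds, and \eqref{eq:fit} implies
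\begin{equation}\label{eq:close}
p_e=O(\hat p_e),\qquad (p_e-\hat p_e)^2\le\kappa\hat p_e/N_u,\qquad (Q'_e-\hat p_e)^2\le\kappa\hat p_e/N_u .
\end{equation}
The first two bounds use only the event concerning $Q$. Assume also that the simulations are accurate. Lemma~\ref{lem:sig}(b) gives $|\tilde\pi_w-\hat\pi_w|\le2\eps$, and $\Psi(S)\ge1/T$ because seeds are always active. So \eqref{eq:piacc} follows from Lemma~\ref{lem:pert}.

Fix $S$, and write $h=\Delta(S)+\delta$ and $\Psi=\Psi(S)\le72h/c$. By \eqref{eq:grad}, \eqref{eq:phi} and Lemma~\ref{lem:pert},
\begin{equation}\label{eq:split}
|\Phi(S)-f_P(S)|\le O(\kappa n^3\Psi)+|W_1|+|W_2|,
\end{equation}
where the errors of order $n^2\eps$ have been absorbed into the first term, and
\[
W_1=\sum_e(Q'_e-p_e)\,\partial_ef_{\hat P}(S),\qquad
W_2=\sum_{u\ne v\in S}(Q'_{uv}-\hat p_{uv})(a^1_{uv}-a^0_{uv}).
\]

\emph{Step 1: marginal gains.}
For any seed set $U$, Lemma~\ref{lem:pert}, \eqref{eq:cover} and $c\ge2304\kappa n^3$ give
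\[
|f_{\hat P}(U)-f_P(U)|\le\sqrt{32\kappa n^3\Psi(U)}\le\sqrt{\Delta(U)+\delta}\le\Delta(U)+\delta+1 .
\]
Thus $f_{\hat P}(U)\le\OPT+\delta+1$ for every $U$. Also, every $S'$ in the class of $S$ has $f_{\hat P}(S')\ge\OPT-\Delta(S)-h-2$. For $v\notin S'$, submodularity shows that some element of $S'\cup\{v\}$ can be removed at a loss of at most $n/K$. So adding $v$ to $S'$ gains at most $n/K+2h+3$. Forcing $(u,v)$ to be live gains no more than seeding $v$. Therefore
\begin{equation}\label{eq:marg}
(1-\hat p_{uv})\,\partial_{uv}f_{\hat P}(S')\le g:=\min\{n,\,4n/K+2h\}.
\end{equation}
Note that $n\le Kg\le4n+2n\sqrt{nh}$.

\emph{Step 2: the noise $W_1$.}
Condition on $Q$, which is independent of $Q'$, and abbreviate $D_e=\partial_ef_{\hat P}(S)$. Then $0\le D_e\le n\hat\pi_u$. The term $W_1$ is a sum of independent centered variables, one per edge observation, each bounded by $D_e/N_u\le2n\Psi$. Since $|p_e-\hat p_e|\le1/n$, \eqref{eq:marg} gives $(1-p_e)D_e\le g+1\le2g$. By \eqref{eq:piv} and \eqref{eq:close}, $\sum_vp_{uv}D_{uv}=O(n\hat\pi_u)$. Hence
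\[
\operatorname{Var}W_1=\sum_ep_e(1-p_e)D_e^2/N_u=O(gn\Psi).
\]
Apply Bernstein's inequality and a union bound over at most $e^{KL}$ seed sets. With probability $1-O(1/(nT))$, for all $S$,
\[
|W_1|=O\big(\sqrt{KLgn\Psi}+KLn\Psi\big)=O\big(KgL\sqrt\Psi+\kappa n^3\Psi\big).
\]

\emph{Step 3: the dropped term $W_2$.}
If the cluster of $u$ contains at most $56L$ seeds, then $x_u$ is constant on the class, and $a^1_{uv}=a^0_{uv}$. So only the other nodes $u$ contribute. Put $\lambda_v=\sum_{s\in S}\hat p_{sv}$, including the diagonal entry.

Suppose $\lambda_v>14L$. Every $S'$ in the class has the same number of seeds in each cluster, so $\sum_{s\in S'}\hat p_{sv}\ge\lambda_v/2$. If $v\notin S'$, the edge $(u,v)$ can be pivotal only when all edges from $S'\setminus\{u\}$ to $v$ are dead. Hence $\partial_{uv}f_{\hat P}(S')\le ne^{1-7L}\le\eps$. These terms contribute $O(n^2\eps)$ in total.

Suppose instead $\lambda_v\le14L$. A contributing $u$ has $\lambda_v\ge28L\hat p_{uv}$, so $\hat p_{uv}\le\frac12$. By \eqref{eq:marg}, $|a^1_{uv}-a^0_{uv}|\le3g$. By \eqref{eq:close} and Cauchy--Schwarz, the contribution of $v$ is at most
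\[
3g\sum_{u\in S}\sqrt{\kappa\hat p_{uv}/N_u}\le3g\sqrt{\kappa\lambda_v\Psi}=O(gL\sqrt\Psi).
\]
Summing over $v\in S$ gives $|W_2|=O(KgL\sqrt\Psi+\Psi)$.

Finally, substitute these bounds into \eqref{eq:split}. Using $\Psi\le72h/c$, $Kg\le4n+2n\sqrt{nh}$ and $h\ge cnL/T$, we obtain
\[
|\Phi(S)-f_P(S)|\le h\cdot O\Big(\frac{n^3L}c+\frac{\sqrt{nTL}}c+\frac{n^{3/2}L}{\sqrt c}\Big)\le\frac h4
\]
for large $C_2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Part (a).}
We embed the bandit lower bound of \cite{auer}. Take $m=\lfloor(n-4)/2\rfloor$ candidates, four relays, and $m'=n-4-m\ge m$ leaves. Candidate $u$ has $\theta=(q_u,0)$ and $\beta=0$. A relay has $\theta=(0,\frac12)$ and $\beta=(1,0)$. A leaf has $\theta=0$ and $\beta=(0,1)$. The spread of candidate $u$ is $1+4q_u+m'(1-(1-q_u/2)^4)$. At $q_u=\frac12$ this exceeds the spread of any relay or leaf, and its derivative is at least $m'/4$.

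When all $q_u=\frac12$, some candidate is seeded at most $T/m$ times in expectation. Raise its parameter by $\sigma=\frac1{16}\sqrt{m/T}$. Its edges are observed only when it is seeded, so the relative entropy from the old law of the history to the new one is at most $16\sigma^2T/m=\frac1{16}$. By Pinsker's inequality, in the new network it is seeded at most $T/m+T/4\le3T/4$ times in expectation. Every other seed loses at least $m'\sigma/4$. Hence $R(T)\ge Tm'\sigma/16=\Omega(n^{3/2}\sqrt T)$.

\medskip
\emph{Part (b).}
In three-dimensional matching we are given three sets of size $N$ and a family of triples, each with one element from each set. The task is to find $N$ disjoint triples. The textbook reduction from 3-SAT produces an instance with $N$ linear in the number of clauses \cite[Chapter 9]{papa}. After padding with disjoint triples, assume $N=m^r$ with $m$ large, and identify each set with $\{1,\ldots,m\}^r$. We may assume there are at least $N$ triples. Put
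\[
K=N,\qquad D=rm,\qquad \sigma=m^{-2r-5},\qquad I=\{1,2,3\}\times\sigma\{0,\ldots,2D\}^r .
\]
Then $|I|=O_r(N)$.

\emph{The network.}
There is one node for each triple $u=(a^1,a^2,a^3)$, and there are leaves of types $i\in I\cup\{0\}$. Only edges from triples to leaves have positive probability. For $i=(j,t)\in I$, let $p_{ui}=t^\top a^j\le2D^2\sigma$ and $\lambda_{ui}=-\log(1-p_{ui})$. For type $0$, let
\[
\bar\lambda=\max_u\sum_{i\in I}\lambda_{ui},\qquad
\lambda_{u0}=\bar\lambda-\sum_{i\in I}\lambda_{ui},\qquad p_{u0}=1-e^{-\lambda_{u0}} .
\]
All probabilities are rational. The network is $(3r+1)$-factorized. A triple has $\theta_u=(a^1/m,a^2/m,a^3/m,p_{u0})$ and $\beta_u=0$. A leaf has $\theta=0$, and its $\beta$ is $mt$ placed in block $j$, or the last unit vector for type $0$.

For $i=(j,t)$ put $\lambda_i^\circ=-\sum_a\log(1-t^\top a)$, summing over $a\in\{1,\ldots,m\}^r$. Put $\lambda_0^\circ=N\bar\lambda-\sum_{i\in I}\lambda_i^\circ$. With $W=N^2\sigma^{-4D}$, create $w_i=\lceil We^{\lambda_i^\circ}\rceil$ leaves of type $i$. Thus $\log n=O_r(m\log m)$.

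For a set $S$ of $N$ triples, let $y_i=\sum_{u\in S}\lambda_{ui}-\lambda_i^\circ$. Then $\sum_{i\in I\cup\{0\}}y_i=0$ and $|y_i|=O(N|I|D^2\sigma)\le1$. Moreover,
\begin{equation}\label{eq:hard}
f_P(S)=N+\sum_iw_i-W\sum_ie^{-y_i}\pm(|I|+1).
\end{equation}
If $S$ is a perfect matching, all $y_i$ vanish.

\emph{Separation.}
Suppose $S$ is not a perfect matching. Choose a side $j$ on which some element is not covered exactly once. Let $c_a$ be the number of times $a$ is covered on that side, minus one. Then $\sum_a|c_a|\le2N$ and
\[
y_{(j,\sigma z)}=\sum_{q\ge1}\frac{\sigma^q}q\sum_ac_a(z^\top a)^q,\qquad z\in\{0,\ldots,2D\}^r .
\]
A tensor power of a Vandermonde matrix is invertible. So $\sum_ac_aa^\mu$ is a nonzero integer for some $\mu\in\{1,\ldots,m\}^r$, and the coefficient of $z^\mu$ has absolute value at least $\sigma^D/D$.

The coefficients of all Lagrange basis polynomials on $\{0,\ldots,2D\}$ have total absolute value at most $(2D+1)4^D\le16^D$. Hence the part of the series with $q\le2D$ has absolute value at least $\sigma^D/(D\,16^{rD})$ at some $z$. The remaining terms total at most
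\[
4N(2D^2\sigma)^{2D}=4N\sigma^D(4D^4\sigma)^D .
\]
This is negligible in comparison, because $4D^4\sigma\to0$. So some $|y_i|\ge\sigma^{2D}$ for large $m$. Since $e^{-y}\ge1-y+y^2/6$ on $[-1,1]$, \eqref{eq:hard} shows that $S$ falls short of any perfect matching by at least $N^2/6-O_r(N)>N+1$.

\emph{The reduction.}
Replacing the leaves in a seed set by unused triples lowers its spread by at most $N$. So if a perfect matching exists, this operation turns any $S$ with $\Delta(S)\le1$ into one. Simulate the learner with $T=\mathrm{poly}(n)$ large enough that $R(T)\le T/2$. By Markov's inequality, it plays such a set with probability at least $\frac12$. Checking all played sets decides the instance with one-sided error. The total time is $\exp(O((m\log m)^s))=\exp(O(N^{s/r}\log^sN))$.\qed

\end{document}
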